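# Deterministic (2+ε)·Arboricity List Coloring in a Constant Number of Semi-Streaming Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $\varepsilon>0$, an $n$-vertex graph of arboricity at most $\alpha$ can be colored from arbitrary lists of size $(2+\varepsilon)\alpha$ by a deterministic algorithm that makes a constant number of passes over an insertion-only stream and uses $n\cdot\mathrm{polylog}\,n$ bits of memory. We assume that colors have $O(\log n)$ bits and that each list arrives in one piece, and we allow exponential running time. The factor $2$ is optimal.

The best published deterministic bounds are in terms of degrees, which can be much larger than the arboricity. For maximum degree $\Delta$, they are $O(\sqrt{\log\Delta})$ passes for $(1+\varepsilon)\Delta$ colors without lists, and $O(\log\Delta\log\log\Delta)$ passes for $(\mathit{degree}+1)$-list coloring.

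Our algorithm builds on the prefix-extension derandomization of Bamberger, Kuhn, and Maus [PODC 2020]. That method bounds the total number of conflicts. We show how to also control where in the graph the conflicts occur.

## 1 Introduction

In the semi-streaming model, the edges of a simple graph $G=(V,E)$ with $V=[n]$ arrive one at a time in an adversarial order. An algorithm may read this stream several times, but it has only $\tilde O(n)=n\cdot\mathrm{polylog}\,n$ bits of memory. Its complexity is the number of passes. We consider insertion-only streams, in which every edge appears once per pass. For list coloring we follow [ACGS23]: for each vertex, the stream also contains one token that holds its whole list. Colors are integers of size $n^{O(1)}$.

**Coloring in Graph Streams.** With randomization, one pass suffices to find a $(\Delta+1)$-coloring [ACK19]. One pass also suffices for $(1+o(1))\kappa$ colors, where $\kappa$ is the degeneracy [BCG20]. The second guarantee can be far stronger, since a graph of arboricity $\alpha$ has $\kappa<2\alpha$ even if $\Delta=n-1$.

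Without randomization, a single pass cannot even achieve $\mathrm{poly}(\Delta)$ colors [ACS22]. Deterministic multi-pass algorithms rely on a step that is familiar from distributed computing. They derandomize a random color trial with a potential that is a sum over the edges, as Bamberger, Kuhn, and Maus [BKM20] do in the CONGEST model. Such a potential is easy to evaluate with little bandwidth or memory. However, it only guarantees that a constant fraction of the vertices succeed, so the step has to be repeated many times. We show that this repetition can be avoided, even for lists whose size depends only on the arboricity.

### 1.1 Our Contributions

A graph is *$\alpha$-sparse* if every vertex set $S$ spans at most $\alpha|S|$ edges.

**Theorem 1.1.** *Fix $0<\varepsilon\le 1/2$. There is a deterministic algorithm that, given $\alpha$ and an insertion-only stream presenting an $\alpha$-sparse graph with lists of size at least $(2+\varepsilon)\alpha$, computes a list coloring in $O(\varepsilon^{-2}\log(1/\varepsilon))$ passes and $\tilde O(n)$ space.*

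Graphs of arboricity $\alpha$ are $\alpha$-sparse, and graphs of maximum degree $\Delta$ are $\Delta/2$-sparse. This gives the following.

**Corollary 1.2.** *For every fixed $\varepsilon>0$, deterministic semi-streaming list coloring takes $O(1)$ passes if all lists have size at least $(2+\varepsilon)\alpha$, where $\alpha$ is a given bound on the arboricity. The same holds for lists of size at least $(1+\varepsilon)\Delta$.*

The clique on $2\alpha$ vertices has arboricity $\alpha$, so the factor $2$ cannot be lowered.

The algorithm uses exhaustive search. It is uniform, and all of its computations fit into $\tilde O(n)$ space, but its running time is exponential. The constant in the number of passes and the exponent of the logarithm in the space bound are large, and we have not optimized them. The proof needs the slack $\varepsilon$, so it does not cover lists of size exactly $\mathit{degree}+1$.

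### 1.2 Related Work

**Deterministic Streaming Coloring:** Assadi, Chen, and Sun [ACS22] obtain $O(\Delta^2)$ colors in two passes and $O(\Delta)$ colors in $O(\log\Delta)$ passes. Assadi, Chakrabarti, Ghosh, and Stoeckl [ACGS23] adapt the distributed algorithms of [Kuh20, BKM20, GK21] and solve $(\mathit{degree}+1)$-list coloring in $O(\log\Delta\log\log\Delta)$ passes. Chechik, Chen, and Zhang [CCZ26] obtain $(1+\varepsilon)\Delta$ colors in $O(\sqrt{\log\Delta})$ passes. They ask for the optimal number of passes and suggest $O(\log\log\Delta)$ as a target.

**Coloring by Arboricity:** The bound $(2+\varepsilon)\alpha$ is standard in distributed coloring [BE10]. Bera and Ghosh [BG18] achieve it with a randomized streaming algorithm in $O(\varepsilon^{-1}\log n)$ passes, and [BCG20] needs only one randomized pass. The algorithms of [BE10, BG18] first peel the graph into $O(\log n)$ layers to find an orientation of small out-degree. We never orient the input graph.

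Deterministic constant-round algorithms are known for $\Delta+1$ colors in the congested clique [CDP20] and for $O(\alpha)$ colors in linear-memory MPC [FGG23]. In those models the machines together store the whole graph.

**Tools:** We use the merge-and-reduce technique for deterministic sampling [Mat95, BCEG07]. The multiplicative-weights argument in Section 2.1 follows proofs of the dense model theorem [RTTV08, TTV09]. Describing a set by a small sample, as in Section 2.2, is the idea behind graph containers [KW82]. The small families of hash functions are obtained in the spirit of Newman's theorem [New91].

### 1.3 Our Derandomization in a Nutshell

**Extending prefixes.** We hash the vertices into bins with disjoint palettes, so that only edges inside a bin can cause conflicts. As in [BKM20], the label of a vertex is fixed one digit at a time. Our digits have range $\alpha^{\Omega(1)}$, so there are only $O(1)$ of them. With digits this large we cannot afford to track the conflicts of each vertex under each candidate hash function. We can, however, track their average under any measure that is spread over $\alpha^{\Omega(1)}$ vertices, and we can do so for polynomially many such *flat* measures at once.

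**Flat measures certify sparsity.** One might hope that if a $p$ fraction of the vertices stay uncolored, their degrees shrink by a factor $p$ (cf. the overview in [CCZ26]). We make a version of this true. In one pass we compute a flat measure $\mu_u$ for each vertex $u$, such that every set of measure at most $p$ under all $\mu_u$ is roughly $p\alpha$-sparse. The uncolored vertices therefore get by with a smaller, fresh palette, and they never have to avoid the colors of earlier vertices. A weighted form of Turán's theorem shows that about two colors buy one unit of sparsity.

**Reusing labels.** To finish in constantly many passes, we fix many labelings at once without storing their conflict edges. The vertices whose bins are overloaded by a factor $k$ form a $1/k$ fraction, and they induce a sparser graph. This gives slack $k^{\Omega(1)}$, so $O(1)$ further phases shrink their number by any fixed power of $k$. At that point the conflict edges of the *old* labelings fit into memory. We compute flat measures for this conflict graph and thin it out in the same way, until the old labelings suffice to color what remains.

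## 2 List Coloring in a Constant Number of Passes

For a multigraph $F$ with nonnegative edge weights, $F(S)$ is the total weight of the edges inside $S$. We call $F$ *$\sigma$-sparse* if $F(S)\le\sigma|S|$ for all $S$. Such a graph has a vertex order in which each vertex has weight at most $2\sigma$ to later vertices. If $\sigma$ and the weights are integers, the weight of each edge can be split between its two directions so that all out-weights are at most $\sigma$ [Hak65].

**Parameters.** Let $L=\lfloor\log_2n\rfloor+1$, and let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. We may assume that $\alpha\le n$, and we truncate each list to its $\lceil(2+\varepsilon)\alpha\rceil$ smallest colors. If $\alpha\le L^{6000}$, or if $n$ is below a constant depending on $\varepsilon$, we store the input and color it greedily. Otherwise, let $R$ be the largest power of two with $R^{50}\le\alpha$. Then $R\ge L^{100}$. We set
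$$\rho=R^{26},\qquad M=R^{20},\qquad d=R^{13},\qquad Q=L^{10},\qquad N_0=nL^9 .$$
Constants in $O(\cdot)$ do not depend on $\varepsilon$, and $o(1)$ refers to $n\to\infty$ with $\varepsilon$ fixed.

We often prove that an object of $\tilde O(n)$ bits exists whose properties can be checked from the memory in $\tilde O(n)$ space. The algorithm then finds it by exhaustive search.

**Summaries.** Consider a stream of at most $N$ items and a family of *tests*. A test $T$ is a set of items with a description of $\ell(T)$ bits, and $E(T)$ is the number of stream items in $T$. By Lemma 4.1, one pass yields an *$(s,\eta)$-summary*. This is a set $F$ of $O(sL^3/\eta)$ stream items with integer weights, such that the weight $F(T)$ of every test satisfies
$$|F(T)-E(T)|\le \eta E(T)+N\ell(T)/s. \tag{1}$$
The test consisting of the edges inside a vertex set $S$ has $\ell=O(L|S|)$.

**Cost.** By Lemma 4.2, three passes split the color space into $\lfloor(1-\delta)(2+\varepsilon)\alpha/L^2\rfloor$ *blocks*, such that every list has at least $L^2$ colors in every block. To *reserve $t$ colors* for a set of vertices means to assign it $\lceil t/L^2\rceil$ unused blocks. The *cost* of a procedure is $L^2$ times the number of blocks it uses.

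**Observation 2.1.** Suppose that a vertex set is divided into $b$ bins, and that the edges inside the bins are stored and form a $\sigma$-sparse graph. Then one pass colors the set at cost $O(b(\sigma+L^2))$.

Indeed, reserve $2\sigma+1$ colors for each bin and order the vertices as above. Each vertex stores one more reserved color from its list than it has later neighbors in its bin. Then color greedily from last to first.

The theorem follows from two lemmas.

**Lemma 2.2.** *Let $G[H]$ be $a$-sparse, where $\delta\alpha\le a\le\alpha$. In $O(1)$ passes one can color part of $H$ at cost at most $2\delta^2(1+2\delta)a$, so that the rest of $H$ induces a $(1-\delta^2(1-3\delta))a$-sparse graph.*

**Lemma 2.3.** *If $G[H]$ is $\delta\alpha$-sparse, then $H$ can be colored in $O(1)$ passes at cost $O(\delta\alpha)$.*

*Proof of Theorem 1.1.* Start with $H=V$ and $a=\alpha$, and apply Lemma 2.2 until $a\le\delta\alpha$. This takes $O(\delta^{-2}\log(1/\delta))$ iterations. Then apply Lemma 2.3. Summing the geometric series, the total cost is at most
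$$2\alpha\,\frac{1+2\delta}{1-3\delta}+O(\delta\alpha)=(2+O(\delta))\alpha .$$
If $\delta/\varepsilon$ is small enough, there are enough blocks. ∎

We prove Lemma 2.2 at the end of this section and Lemma 2.3 in Section 3.

### 2.1 Certifying Sparsity with Flat Measures

A *flat measure* is a function $\mu:V\to[0,2/\rho]$ whose values are multiples of $n^{-2}$ and sum to at most $1+1/n$.

**Definition 2.1 (Predictor).** A *predictor* consists of a rate $\theta$ with $1/\theta\in\{2,\dots,R^3\}$ and a sequence of pairs $(A_i,S_i)$ with $\emptyset\ne A_i\subseteq S_i\subseteq V$. Its *size* is $\sum_i|S_i|$.

It defines a probability distribution $\mu_u$ on $V$ for every vertex $u$. Initially $\mu_u$ is uniform. At any time, let $\Gamma_u=\{v:\mu_u(v)>1/\rho\}$. In step $i$, every $u\in A_i$ multiplies $\mu_u$ by $1+\theta$ on $S_i\setminus\Gamma_u$ and renormalizes. A pair $\{u,v\}$ of distinct vertices is *predicted* if $v\in\Gamma_u$ at the end.

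A weighted multigraph is *$\beta$-unpredictable* if, for every integer $1\le z\le N_0$ and every predictor of size at most $z$, its edges on predicted pairs have total weight at most $\beta z$.

A mass grows only while it is at most $1/\rho$, so it never exceeds $3/(2\rho)$. Rounding $\mu_u$ up to multiples of $n^{-2}$ therefore gives a flat measure. A predictor of size at most $z$ has a description of $O(Lz)$ bits and predicts at most $\rho z$ pairs. Each $\mu_u$ can be recomputed from this description in $\tilde O(n)$ space.

A *model* on $H$ is a family $(\mu_u)_{u\in H}$ of flat measures, each obtained in this way from one of at most $L$ predictors of total size at most $2N_0$. A model takes $O(nL^{10})$ bits.

**Lemma 2.4.** *Let $F$ be a stored $\beta$-unpredictable directed multigraph on $H$ with out-weights at most $\sigma$. Let $\theta$ be a rate with $\theta^4\sigma\ge2\beta L^2$ and $L^2|H|/\theta^3\le N_0$. One can compute a model on $H$ with the following property. If $X\subseteq H$ satisfies $\mu_u(X)\le p$ for all $u\in X$, then $F[X]$ is $(p+4\theta)\sigma$-sparse.*

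*Proof.* Write $F(u,S)$ for the weight of the arcs from $u$ to $S$. We define sets $H=H_0\supseteq H_1\supseteq\cdots$ and one predictor for each nonempty $H_i$.

At level $i$, start with the empty predictor of rate $\theta$. Call $u\in H_i$ *active* if $F(u,\Gamma_u)<\theta\sigma$. For $S\subseteq H$, let
$$A(S)=\{u\in S\cap H_i:\ u\text{ is active and }F(u,S)\ge(\mu_u(S)+3\theta)\sigma\}.$$
As long as some $S$ has $|A(S)|>\theta|S|/L$, append $(A(S),S)$ to the predictor.

Consider the potential $\Phi_u=\sum_vF(u,\{v\})\ln(1/\mu_u(v))$. It starts at no more than $\sigma L$ and is always nonnegative. A step with $u\in A(S)$ decreases it by at least
$$F(u,S\setminus\Gamma_u)\ln(1+\theta)-\sigma\ln(1+\theta\mu_u(S))\ \ge\ \sigma(\mu_u(S)+2\theta)\Big(\theta-\frac{\theta^2}2\Big)-\sigma\theta\mu_u(S)\ \ge\ \sigma\theta^2 .$$
So each vertex is updated at most $L/\theta^2$ times, and the process stops with a predictor of size at most $z=L^2|H_i|/\theta^3$.

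Let $H_{i+1}$ be the set of vertices of $H_i$ that are now inactive. Unpredictability gives $|H_{i+1}|\le\beta z/(\theta\sigma)\le|H_i|/2$. Hence there are at most $L$ levels. Each $u\in H_i\setminus H_{i+1}$ takes its measure from level $i$, rounded up.

Now let $S\subseteq X$. At each level, all but at most $\theta|S|/L$ of the vertices $u\in S\cap(H_i\setminus H_{i+1})$ satisfy $F(u,S)\le(p+3\theta)\sigma$. The others satisfy $F(u,S)\le\sigma$. Summing gives $F(S)\le(p+4\theta)\sigma|S|$. ∎

The input graph is not stored, but a summary of it is unpredictable because $G$ is simple.

**Corollary 2.5.** *Let $G[H]$ be $a$-sparse, where $\alpha/R^2\le a\le\alpha$, and let $|H|\le n/x$ with $1\le x\le R$. One pass yields a model on $H$ with the following property. If $X\subseteq H$ satisfies $\mu_u(X)\le p$ for all $u\in X$, then $G[X]$ is*
$$\big((1+o(1))\,p+O(L^{-2}x^{-1/4})\big)\,a\text{-sparse.}$$

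*Proof.* Compute an $(nL^{12},1/L)$-summary $F$ of the at most $an/x$ edges of $G[H]$. The tests are all vertex sets, together with the sets of predicted pairs of all predictors of size at most $N_0$.

By (1), $F$ is $\sigma$-sparse for an integer $\sigma=(1+o(1))a$, and it is $\beta$-unpredictable for $\beta=O(\rho+a/(xL^{11}))$. Orient $F$ and set $\theta=1/\lceil L^2x^{1/4}\rceil$. We have $\theta^4\sigma=\Omega(a/(xL^8))$ and $a/x\ge R^{47}$, so $\theta^4\sigma\ge2\beta L^2$. Moreover, $L^2|H|/\theta^3=O(nL^8)$. Thus Lemma 2.4 applies. The claim follows because (1) also gives $G(S)\le(1+o(1))F(S)+O(a|S|/(xL^{11}))$. ∎

### 2.2 Fair Graphs and Vertex Loads

A *panel* is a set of flat measures consisting of the uniform distribution on $V$ and the measures of at most two models. A *container of rank $m$*, where $1\le m\le n$, is a set
$$\{v\in V:\ \mu^1(v)+\dots+\mu^m(v)\ge\tau\}$$
with $\mu^1,\dots,\mu^m$ in the panel and $\tau\ge0$. It has a description of $O(Lm)$ bits. The set $V$ is a container of rank $1$.

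A weighted multigraph $K$ on $H$ is *$D$-fair* if every container $C$ of rank $m$ satisfies
$$K(C)\le D\,(|C\cap H|+Mm).$$
In particular, its total weight is at most $2Dn$. A fair graph may have very dense parts. The next lemma shows that they can be removed by deleting a set that is small under every measure of the panel.

For $\varphi:V\to\mathbb R_{\ge0}$, let $K(\varphi)$ be the weighted sum of $\min\{\varphi(u),\varphi(v)\}$ over the edges $uv$ of $K$.

**Lemma 2.6.** *Let $K$ be $D$-fair.*

1. *Every convex combination $\varphi$ of measures of the panel satisfies $K(\varphi)\le(1+o(1))D(\varphi(H)+R^{-5})$.*
2. *There are loads $w:H\to\mathbb R_{\ge0}$, of $O(L)$ bits each, such that $\langle\mu,w\rangle\le2(\mu(H)+R^{-5})$ for every $\mu$ in the panel, and $K[\{w\le t\}]$ is $tD$-sparse for every $t$.*

*Proof.* (1) Let $\tau_0=1/(nR^6)$ and fix $\tau\in[\tau_0,2/\rho]$. Draw $m(\tau)=\lceil L^4/(\rho\tau)\rceil\le n$ measures independently according to the coefficients of $\varphi$, and let $\hat\varphi$ be their average. Each $\hat\varphi(v)$ has mean $\varphi(v)$ and is a sum of independent terms in $[0,2\tau/L^4]$. By the Chernoff bound, with probability $1-ne^{-\Omega(L^2)}$ the container $C_\tau=\{\hat\varphi\ge(1-1/L)\tau\}$ satisfies
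$$\{\varphi\ge\tau\}\subseteq C_\tau\subseteq\{\varphi\ge(1-2/L)\tau\}.$$
Choose such a container for every $\tau$. Then
$$K(\varphi)=\int_0^{2/\rho}K(\{\varphi\ge\tau\})\,d\tau\le\tau_0K(V)+\int_{\tau_0}^{2/\rho}K(C_\tau)\,d\tau\le D\Big(\frac2{R^6}+\frac{\varphi(H)}{1-2/L}+O\Big(\frac{ML^5}{\rho}\Big)\Big).$$
Since $M/\rho=R^{-6}$, the claim follows.

(2) Let $\mathcal W$ be the compact convex set of out-weight vectors of fractional orientations of $K$, divided by $D$. Directing each edge away from its endpoint of smaller $\varphi$-value gives $w\in\mathcal W$ with $\langle\varphi,w\rangle=K(\varphi)/D$. By part (1) and the minimax theorem, a single $w\in\mathcal W$ satisfies $\langle\mu,w\rangle\le(1+o(1))(\mu(H)+R^{-5})$ for every $\mu$ in the panel. Round it up to multiples of $n^{-2}$. Sparsity follows from $K(S)\le D\sum_{v\in S}w(v)$. ∎

### 2.3 Extending Prefixes Deterministically

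**Lemma 2.7.** *Let a panel be given. Let $G'$ be an $a$-sparse subgraph of $G[H]$ whose edges can be recognized in the stream, and let $R^{40}\le b_0\le a\le\alpha$. In $O(1)$ passes one can compute an integer $b=(1+o(1))b_0$, labelings $h_1,\dots,h_d:V\to[b]$ represented in $\tilde O(n)$ bits, and a set $Z\subseteq H$ with the following properties. Here $K_j$ is the graph of edges $uv$ of $G'-Z$ with $h_j(u)=h_j(v)$.*

- *(a) Every $\mu$ in the panel has $\mu(Z)=O(R^{-6})$.*
- *(b) Every $K_j$ is $(1+o(1))(a/b)$-fair.*
- *(c) For every predictor of size at most $z$, where $1\le z\le N_0$, there are only $O(Lz)$ pairs $(v,j)$ such that $h_j(v)=h_j(u)$ for some predicted pair $\{u,v\}$.*

*Proof.* Let $\eta=1/L$ and $r=\lfloor R^{1/4}\rfloor$. Choose $q=O(1)$ with $r\le b_0/r^{q-1}<r^2$. Set $r_1=\dots=r_{q-1}=r$ and $r_q=\lceil b_0/r^{q-1}\rceil$. Then all $r_i\le\sqrt R$, and $b=r_1\cdots r_q=(1+o(1))b_0$. A label consists of $q$ digits, the $i$-th of which lies in $[r_i]$.

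**The table of candidates.** Let $N_1=nL^{11}$. For each position $i$ we use $N_1$ *candidates* $f_{i,x}:V\times[d]\to[r_i]$, where $x\in[N_1]$. Choosing one candidate for each position determines all labels $h_j(v)$.

The whole table is given by one polynomial of degree less than $16LN_1$ over a prime field of size between $n^4$ and $2n^4$. We evaluate it at a separate point for each $(i,x,v,j)$ and reduce the value modulo $r_i$. For a random polynomial, the entries are $16LN_1$-wise independent, and an entry at position $i$ takes each value with probability at most $\pi_i=(1+\eta)/r_i$.

A *situation* consists of a position $i$, an integer $\sigma$, a $\sigma$-sparse weighted graph $F$ on $V\times[d]$, and a panel, described by at most $N_1$ bits in total. Its test sets are the sets $U=C\times\{j\}$, where $C$ is a container. For a container of rank $m$, we encode $U$ by $\ell(U)=O(Lm)$ bits. Let $Y_x(U)$ be the weight of the edges of $F[U]$ whose endpoints get the same value under $f_{i,x}$. The candidate $x$ is *good* if every test set satisfies
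$$Y_x(U)\le(1+\eta)\big(\pi_iF(U)+8L\ell(U)\sigma\big). \tag{2}$$

We first show that, with probability $1-o(1)$, every situation has a good candidate. Fix a situation and a test set $U$, and let $\kappa=4L\ell(U)$. Expand $Y_x(U)^\kappa$ as a sum over sequences of $\kappa$ edges. Given a prefix of such a sequence, the edges with both endpoints in the prefix have total weight at most $2\kappa\sigma$. Every other edge has a new endpoint and contributes a factor of at most $\pi_i$ to the probability. Therefore
$$P_x(U)=\left(\frac{Y_x(U)}{\pi_iF(U)+2\kappa\sigma}\right)^{\kappa}$$
has expectation at most $1$. If (2) fails, then $P_x(U)\ge(1+\eta)^\kappa\ge16^{\ell(U)}$.

Suppose that every candidate $x$ violates (2) on some set $U_x$. Take the shortest sequence $U_1,\dots,U_t$ whose total description length $\Lambda$ is at least $N_1$. Then $\Lambda\le2N_1$ and $\prod_{x\le t}P_x(U_x)\ge16^\Lambda$. For a fixed sequence, each term in the expansion of this product involves at most $8L\Lambda\le16LN_1$ entries, and different factors involve disjoint entries. So the product has expectation at most $1$. There are at most $4^\Lambda$ sequences of total length $\Lambda$. The situation thus lacks a good candidate with probability at most $\sum_{\Lambda\ge N_1}4^{-\Lambda}$. A union bound over the at most $2^{N_1+1}$ situations proves the claim.

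Next we show that, with probability $1-o(1)$, property (c) holds for every choice of candidates. Fix the candidates and a predictor of size at most $z$, and let $y=cLz$ for a large constant $c$. Join $(u,j)$ and $(v,j)$ if $\{u,v\}$ is predicted and $h_j(u)=h_j(v)$. If this graph has at least $2y$ non-isolated nodes, it contains a forest with $y$ edges. There are at most $\rho zd$ possible edges, and a fixed forest appears with probability at most $(2/b)^y$. As $\rho d=R^{39}$, the total probability is at most
$$\binom{\rho zd}{y}(2/b)^y\le(2e\rho d/b)^y\le2^{-y}.$$
This allows a union bound over all $z$, the $2^{O(Lz)}$ predictors, and the $n^{O(1)}$ choices of candidates.

We fix a table with both properties. This needs no access to the stream.

**Fixing a digit.** Suppose that $i$ digits are fixed, and let $a_i=a/(r_1\cdots r_i)$. Let $K^i_j$ consist of the edges of $G'-Z$ whose endpoints agree on these digits in labeling $j$. We maintain the invariant that every $K_j^i$ is $(1+\eta)^{6i}a_i$-fair. It holds for $i=0$ and $Z=\emptyset$. The multigraph $K^i=\sum_jK^i_j$ is then $O(da_i)$-fair, and its $O(da_in)$ edges can be generated from the stream.

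In a first pass, compute an $(n,\eta)$-summary of $K^i$ for all vertex sets and all containers. By (1), the summary is $O(da_i)$-fair. Take its loads from Lemma 2.6, and add all vertices of load greater than $R^6$ to $Z$. By Markov's inequality, each $\mu(Z)$ grows by $O(R^{-6})$, which gives (a). Without these vertices the summary is $O(R^6da_i)$-sparse, and by (1) so is $K^i$.

In a second pass, compute an $(n,\eta)$-summary $F$ of what remains of $K^i$. We use three kinds of tests:

- all vertex sets;
- for each container $C$ and each $j$, the edges of labeling $j$ inside $C$;
- for each $C$, $j$, and $x$, those of these edges whose endpoints agree under $f_{i+1,x}$.

View an edge $uv$ of labeling $j$ as joining $(u,j)$ and $(v,j)$. Then $F$ is a $\sigma$-sparse graph on $V\times[d]$ with $\sigma=O(R^{19}a_i)$. Together with the panel, it takes fewer than $N_1$ bits and forms a situation for position $i+1$. We choose a good candidate for it.

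Let $C$ have rank $m$, and let $B=(1+\eta)^{6i}a_i(|C\cap H|+Mm)$. Using (2) once and (1) twice, we get
$$K_j^{i+1}(C)\le(1+\eta)^5B/r_{i+1}+O(\sigma L^2m).$$
Since $B/r_{i+1}\ge R^{19.5}a_im$, the last term is at most $\eta B/r_{i+1}$. So the invariant is preserved, and after $q$ digits it gives (b). ∎

*Proof of Lemma 2.2.* Compute the model of Corollary 2.5 with $x=1$, and form a panel from it.

Split $H$ into $g=\lceil L^{3/2}\rceil$ groups, each of measure at most $(1+o(1))/g$ under every $\mu_u$. A random split has this property by the Chernoff bound. By Corollary 2.5, the graph $G'$ of edges inside groups is $(1+o(1))(a/g)$-sparse.

Apply Lemma 2.7 to $G'$ with $b_0=a/(gQ)$, and store the graph $K=K_1$. We regard the vertices of $Z$ as isolated vertices of $K$. A *bin* consists of the vertices with a given group and a given $h_1$-label, so there are $(1+o(1))a/Q$ bins. Let $D=(1+\delta)Q$.

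**A random independent set.** Let $t_0=\lceil\delta D\rceil$. Let $\mathcal P$ be the set of convex combinations of indicator vectors of independent sets of $K$ in which all coordinates are at most $1/t_0$. We claim that some $y\in\mathcal P$ satisfies
$$2D\langle\mu_u,y\rangle\ge(1-\delta)\mu_u(H)-o(1)\qquad\text{for all }u\in H. \tag{3}$$
By the minimax theorem, it suffices to achieve this inequality separately for each convex combination $\varphi$ of the $\mu_u$.

Order $H$ by increasing $\varphi$, and let $W_t$ be the set of vertices with fewer than $t$ later neighbors in $K$. The graph $K[W_t]$ is $t$-colorable, so $\mathbf 1_{W_t}/t\in\mathcal P$ for $t\ge t_0$. Let $\omega=\max_{t\ge t_0}\varphi(W_t)/t$. By Lemma 2.6,
$$D(\varphi(H)+R^{-5})\ \ge\ K(\varphi)=\sum_{t\ge1}\varphi(H\setminus W_t)\ \ge\sum_{t=t_0}^{\lceil2D\rceil}(\varphi(H)-t\omega)\ \ge\ (2-\delta)D\varphi(H)-(2+o(1))D^2\omega .$$
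Hence $2D\omega\ge(1-\delta)\varphi(H)-o(1)$, which proves the claim.

**Coloring.** Reserve $t=\lceil2\delta^2D\rceil$ colors for each bin. The cost is at most $(1+o(1))(a/Q)(t+L^2)\le2\delta^2(1+2\delta)a$. In one pass, each vertex stores $t$ colors from its list that are reserved for its bin.

For each color, independently draw an independent set of $K$ with marginals $y$. A vertex that lies in the set of one of its stored colors takes such a color. Since $ty_v\le(2+o(1))\delta$, vertex $v$ is colored with probability
$$1-(1-y_v)^t\ge ty_v(1-ty_v/2)\ge2\delta^2D\,y_v\,(1-\delta-o(1)).$$
By (3), the colored set has expected $\mu_u$-measure at least $\delta^2(1-\delta)^2\mu_u(H)-o(1)$. This measure is a sum of $g$ independent terms in $[0,2/g]$, one for each group. By Hoeffding's inequality, with positive probability it is within $L^{-1/8}$ of its mean for all $u$.

Finally, uncolor $Z$. The coloring is then proper in $G$, and the uncolored set $X$ satisfies $\mu_u(X)\le1-\delta^2(1-2\delta)$ for all $u$. Both properties can be checked from the memory, so the algorithm finds such a coloring. By Corollary 2.5, $G[X]$ is $(1-\delta^2(1-3\delta))a$-sparse. ∎

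## 3 Coloring All Remaining Vertices at Linear Cost

In this section we prove Lemma 2.3. Throughout, $k$ ranges over the powers of two up to $R$, and $d_k=k^{12}L^4\le d$. We will *put aside* $O(L^2)$ sets of size $O(n/R)$. Their union has at most $n/\sqrt R$ vertices, and Lemma 4.3 colors it at the end at cost $O(\delta\alpha)$.

We call one application of the next lemma a *phase with parameter $a$*.

**Lemma 3.1.** *Let a panel be given, and let $G[H]$ be $a$-sparse, where $\alpha/R^2\le a\le\alpha$. In $O(1)$ passes one can compute labelings as in Lemma 2.7 with $b=(1+o(1))a/Q$, and sets $H_1\subseteq H_2\subseteq H_4\subseteq\dots\subseteq H_R\subseteq H\setminus Z$, such that for every $k$:*

- *(i) $\mu(H\setminus H_k)=O((\mu(H)+R^{-5})/k)$ for every $\mu$ in the panel;*
- *(ii) any subset of $H_k$ can be colored in two passes at cost $O(ka)$;*
- *(iii) the multigraph $K_1+\dots+K_{d_k}$ is $O(k^2d_kQ)$-sparse on $H_k$.*

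*Proof.* Apply Lemma 2.7 to $G[H]$ with $b_0=a/Q$. For $t=1$ and for every $t=d_k$, compute an $(nL^2,1/2)$-summary of $K_1+\dots+K_t$ for all vertex sets and containers. This summary is $O(tQ)$-fair. Let $w^{(t)}$ be its loads from Lemma 2.6. By (1), for every $x\ge1$, the multigraph $K_1+\dots+K_t$ is $O(xtQ)$-sparse on $\{w^{(t)}\le x\}$. Define
$$w=w^{(1)}+\sum_kw^{(d_k)}/k,\qquad H_k=\{v\in H\setminus Z:\ w(v)\le k\}.$$
Then $\langle\mu,w\rangle\le6(\mu(H)+R^{-5})$. Markov's inequality and $\mu(Z)=O(R^{-6})$ give (i). On $H_k$ we have $w^{(d_k)}\le k^2$, which gives (iii). We also have $w^{(1)}\le k$ there. So storing $K_1$ and applying Observation 2.1 gives (ii). ∎

For large $k$, the cost in (ii) is too high. The next lemma shows that the same labelings become cheap on a sufficiently thin subset.

**Lemma 3.2.** *Consider a phase with parameter $a$. Let $k\ge2$, and let $H'\subseteq H_k$ have at most $n/k^{14}$ vertices. One pass yields a model on $H'$ with the following property. Any $X\subseteq H'$ with $\mu_u(X)\le k^{-3}$ for all $u\in X$ can be colored in one more pass at cost $O(a/k+a/L^7)$.*

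*Proof.* By (iii), the multigraph $K_1+\dots+K_{d_k}$ is $\sigma$-sparse on $H'$ for an integer $\sigma=O(k^2d_kQ)$. It has $\tilde O(n)$ edges there. Store them, and orient them with out-degrees at most $\sigma$.

Call $j\le d_k$ *usable* for $v$ if $v$ has at most $10\sigma/d_k$ outgoing arcs in $K_j$. At least $9/10$ of the indices are usable for each vertex. Let $F$ consist of the arcs whose index is usable for their tail.

By Lemma 2.7(c), $F$ is $\beta$-unpredictable with $\beta=O(L\sigma/d_k)$. For $\theta=k^{-3}$ we have $\theta^4\sigma=L^4\sigma/d_k\ge2\beta L^2$ and $L^2|H'|/\theta^3\le N_0$. We take the model from Lemma 2.4.

For $X$ as in the statement, $F[X]$ is $5\sigma/k^3$-sparse. Order $X$ so that each vertex has $O(d_kQ/k)$ edges of $F$ to later vertices. Call $j$ *light* for $v$ if it is usable for $v$ and only $O(Q/k)$ of these edges have index $j$. With a suitable constant, at least $4/5$ of the indices are light for each vertex.

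Draw $t=100L$ indices $j_1,\dots,j_t$ independently and uniformly. By the Chernoff bound, we can fix them so that at least $t/2$ are light for each vertex. Now let each $v$ independently pick a uniformly random $i$ for which $j_i$ is light, and join the bin $(i,h_{j_i}(v))$.

Every edge of $G$ inside such a bin is an edge of $F$ with index $j_i$, because $j_i$ is usable for both endpoints. Given the choice of $v$, each of its $O(Q/k)$ later neighbors with this index joins its bin with probability at most $2/t$. So with positive probability, every vertex has $O(Q/(kL)+L)$ later neighbors in its bin. By Observation 2.1, the cost is
$$tb\cdot O\big(Q/(kL)+L^2\big)=O(a/k+a/L^7).\qquad∎$$

If a subset of $H_k$ is sparser than $a$ by a power of $k$, we can thin it quickly enough to apply Lemma 3.2.

**Lemma 3.3.** *Let $\gamma\in\{1,1/56\}$, and consider a phase with parameter $a\ge\alpha/R$. If $Y\subseteq H_k$ and $G[Y]$ is $O(a/k^\gamma)$-sparse, then $Y$ can be colored in $O(1)$ passes at cost $O(a/k^{\gamma/2}+a/L^7)$, apart from at most $n/R$ vertices that are put aside.*

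*Proof.* If $k$ is below a sufficiently large constant, use Lemma 3.1(ii). Otherwise, let $s$ be the largest power of two with $s\le k^{\gamma/2}$.

A *thinning step* runs a new phase with parameter $\Theta(a/k^\gamma)$ on the uncolored part $X$ of $Y$, and colors the set $X_s$ of this phase. By (ii), it costs $O(a/k^{\gamma/2})$. By (i), the new uncolored set $X'$ satisfies
$$\mu(X')\le k^{-\gamma/4}(\mu(X)+R^{-5}) \tag{4}$$
for every $\mu$ in the panel, and $k^{-\gamma/4}\le1/2$.

Perform $60/\gamma$ thinning steps. By (4) for the uniform distribution, at most $(k^{-15}+R^{-5})n$ vertices remain. This number is at most $n/R$ or at most $n/k^{14}$. In the first case, put the vertices aside.

In the second case, apply Lemma 3.2 to the remaining vertices and the *original* phase. Perform $16/\gamma$ more thinning steps with the resulting model in the panel. By (4), the uncolored set now has measure at most $2k^{-4}+R^{-5}\le k^{-3}$ under every $\mu_u$. Lemma 3.2 colors it. ∎

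It remains to meet the hypothesis of Lemma 3.3. The difficulty is that Corollary 2.5 certifies only a polylogarithmic gain in sparsity when $H$ is large. Three nested phases overcome this.

*Proof of Lemma 2.3.* Let $a=\delta\alpha$. The *class $k$* of a phase is $H_k\setminus H_{k/2}$, where $H_{1/2}=\emptyset$. In each of the three phases below, the panel contains the model of Corollary 2.5 for the current vertex set, with a suitable $x$. By (i), class $k$ of such a phase with parameter $a'$ induces a graph that is
$$O\big(a'/\min\{k,\,L^2x^{1/4}\}\big)\text{-sparse.} \tag{5}$$
In each of these phases, we put aside the $O(n/R)$ vertices outside $H_R$.

**First phase.** Run a phase on $H$ with parameter $a$ and $x=1$. By (5), Lemma 3.3 with $\gamma=1$ applies to every class $k\le L^2$. These classes cost $\sum_kO(a/\sqrt k+a/L^7)=O(a)$ in total.

Now fix a class $k>L^2$. It has $O(n/k)$ vertices and is $a'$-sparse for some $a'=\Theta(a/L^2)$. For any subset of it we can take $x=\Omega(k)$, so that $L^2x^{1/4}\ge k^{1/4}$.

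**Second phase.** Run a phase with parameter $a'$ on this class. Every new class $k'\le k^{14}$ has $\min\{k',k^{1/4}\}\ge(k')^{1/56}$. By (5), Lemma 3.3 with $\gamma=1/56$ handles it at cost $O(a')$.

If $k^{14}\ge R$, nothing is left. Otherwise, by (i), the remaining set $H'$ has $O(n/k^{15})\le n/k^{14}$ vertices. Apply Lemma 3.2 to $H'$ and the *first* phase.

**Third phase.** Run a phase with parameter $a'$ on $H'$, with this additional model in the panel. Handle the classes $k'\le k^{14}$ as before. By (i), the remaining set has measure $O(k^{-14})\le k^{-3}$ under every measure of the additional model. Lemma 3.2 colors it at cost $O(a/k+a/L^7)$.

There are $O(L^2)$ classes in all second and third phases, each of cost $O(a/L^2)$. So the total cost is $O(a)$. Different classes use different blocks, and we process them in parallel. This takes $O(1)$ passes and $\tilde O(n)$ space. ∎

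## 4 Basic Streaming Tools

This section proves the three subroutines used above. The first is the merge-and-reduce technique [Mat95, BCEG07], with an error that depends on the description length of the test.

**Lemma 4.1 (Summaries).** *Consider a stream of at most $N\le n^3$ items of $O(L)$ bits each. Suppose that the tests have distinct descriptions of lengths $1\le\ell(T)\le\tilde O(n)$, and that membership can be decided from the description and the memory in $\tilde O(n)$ space. For $0<\eta\le1/2$ and $s/\eta=\tilde O(n)$, an $(s,\eta)$-summary can be computed in one pass and $\tilde O(n)$ space.*

*Proof.* Let $\Lambda=3L$, $\gamma=\eta/(4\Lambda)$, and $z=\lceil s\Lambda/\gamma\rceil$. Keep one buffer for each level $i\le\Lambda$, whose items have weight $2^i$. Stream items enter level $0$. When a buffer holds $2z$ items, pair them up, move one item of each pair to the next level, and delete the other.

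Suppose that $x$ items of this buffer lie in $T$. For a random choice, Hoeffding's inequality shows that the weight of $T$ changes by more than $2^i(\gamma x+\ell(T)/\gamma)$ with probability at most $2e^{-2\ell(T)}$. Since $\sum_{\ell\ge1}2^\ell\cdot2e^{-2\ell}<1$, some choice respects this bound for all tests. We use such a choice.

Let $y_i$ be the total weight of the items of $T$ that ever enter level $i$, so $y_0=E(T)$. Level $i$ is halved at most $N/(2^{i+1}z)$ times. It therefore contributes an error of at most $\gamma y_i+\xi$, where $\xi=N\ell(T)/(2s\Lambda)$. In particular, $y_{i+1}\le(1+\gamma)y_i+\xi$, and hence $y_i\le2(y_0+\Lambda\xi)$. The total error is at most
$$2\Lambda\gamma(y_0+\Lambda\xi)+\Lambda\xi\le\eta E(T)+N\ell(T)/s.$$
The buffers hold $O(z\Lambda)=O(sL^3/\eta)$ items. ∎

**Lemma 4.2 (Blocks).** *In three passes one can compute a partition of the color space into $\lfloor(1-\delta)(2+\varepsilon)\alpha/L^2\rfloor$ blocks, represented in $\tilde O(n)$ bits, such that every list has at least $L^2$ colors in every block.*

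*Proof.* Let $\kappa=2L$ and $y=cn$ for a large constant $c$. As in Lemma 2.7, use one random polynomial over a sufficiently large prime field to define $n^3$ candidate partitions with $\kappa y$-wise independent entries.

Fix a list and a candidate. The number $Y$ of colors of the list in a given block has mean $m\ge(1+\delta/2)L^2$. The standard moment bound for sums of independent indicators gives $\mathbb E(Y-m)^\kappa\le(O(\kappa m))^{\kappa/2}$. Let $P$ be the sum of $(3(Y-m)/(\delta m))^\kappa$ over all blocks. Then $\mathbb E P\le n^{-10}$, and $P\ge1$ if the candidate fails for the list.

Multiplying these polynomials for $y$ fixed candidates shows that all of them fail for the list with probability at most $n^{-10y}$. There are $n^{O(n)}$ possible lists and at most $n^{3y}$ sets of $y$ candidates. So we can fix a table in which every possible list makes fewer than $y$ candidates fail.

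The input then contains $O(n^2)$ failing pairs of a vertex and a candidate. In one pass, divide the remaining candidates into $n$ equal parts, count the failing pairs in each part, and keep a part with the smallest count. After three passes, one candidate remains, and its count is zero. ∎

**Lemma 4.3 (Small sets).** *If $|A|\le n/\sqrt R$ and $G[A]$ is $a$-sparse, where $\sqrt R\le a\le\alpha$, then $A$ can be colored in $O(1)$ passes at cost $O(a)$.*

*Proof.* Let $r=\lfloor R^{1/4}\rfloor$. We maintain a division of $A$ into $b$ bins such that the edges inside bins form a $\sigma$-sparse graph. Initially $b=1$ and $\sigma=a$.

While $\sigma>\sqrt R$, compute an $(n,1/2)$-summary $F$ of these edges for all vertex sets. The additive error on a set $S$ is $O(\sigma L|S|/\sqrt R)\le\sigma|S|/(2r)$. So $F$ is $2\sigma$-sparse, and $A$ has an order in which every vertex has weight at most $4\sigma$ to later vertices.

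From last to first, give each vertex the digit in $[r]$ that minimizes its weight to later vertices with the same digit. A set $S$ with a common digit then has $F(S)\le4\sigma|S|/r$. By (1), it spans at most $9\sigma|S|/r$ edges inside bins. Splitting the bins by digit thus replaces $(b,\sigma)$ by $(rb,9\sigma/r)$.

After $O(1)$ passes we have $L^2\le\sigma\le\sqrt R$ and $b\sigma=O(a)$. At most $n$ edges remain inside bins. Store them and apply Observation 2.1. ∎
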